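# Canonical Representatives and Polynomial-Time Equivalence Testing of Deep Unmasked Softmax Attention Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryptanalytic extraction aims at a model that is functionally equivalent to the victim. For one layer of multi-head softmax attention, the target is known: merge heads with equal score matrices and delete those that contribute nothing. For deep models, known identifiability theorems assume generic or non-degenerate weights.

We determine the target for all unmasked attention-only models on real token vectors, without positional encodings or normalization layers. Depth, widths, biases and skip connections are arbitrary, and no genericity is assumed. Each model has a canonical representative, and two models agree on sequences of all lengths exactly when their representatives are identical. The representative minimizes depth and the number of scalar-valued heads simultaneously. From rational weights it is computable in deterministic polynomial time.

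We also give a randomized polynomial-time equivalence test for bias-free Transformers of any depth with rational weights, attention masks, rotary encodings and SwiGLU or tanh feed-forward layers, but without normalization layers. It covers all inputs up to a given length, in time polynomial in that length. Under Schanuel's conjecture it also handles biases. Both algorithms take the weights as input.

**Keywords:** Model extraction · Softmax attention · Functional equivalence · Identity testing.

## 1 Introduction

An extraction attack can learn only what the input-output map determines. Since Carlini, Jagielski and Mironov [5], the goal of cryptanalytic extraction has therefore been an equivalent key, meaning parameters that compute the victim's function. This raises two questions for each architecture. Which keys are equivalent, and can equivalence be recognized efficiently?

For one attention layer both questions are settled. Bhattamishra et al. [4] recovered a single head and observed that a list of several heads is not identifiable. Wang et al. [24] and Kim and Kim [12] showed that merging and deleting heads removes all ambiguity, and they extracted the resulting representative with duplicate-token queries. Tran et al. [22] study one-layer equivalence with positional encodings.

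Numerical attacks have since reached multilayer Transformers [6,25], but the description of their target is incomplete. Henry, Marchetti and Kohn [10] found the generic symmetries of deep attention without softmax. Konda [13] proved generic identifiability for deep, unmasked, single-head softmax attention. Looped attention is treated in [26] under invertibility and non-degeneracy conditions. Shahverdi et al. [21] expect deep multi-head attention to be identifiable once a parameter is replaced by a suitable equivalent one, and leave this open. For sigmoidal feed-forward networks, the corresponding theory is due to Fefferman [8] and to Vlačić and Bölcskei [23].

Generic results do not cover redundant heads, which are the reason to introduce a canonical representative. They also do not give an equivalence test for arbitrary weights. Such a test amounts to identity testing for circuits with exponentials. Gonnet [9] proposed modular evaluation for expressions of this kind. Li and Wu [15] analyzed a randomized test, motivated by neural-network compilers, for exponentials that are not nested. A deep Transformer nests them in every layer.

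### 1.1 Our contributions

**A canonical representative at every depth.** For unmasked attention-only models without positional encodings or normalization layers, we classify functional equivalence for all real weights (Theorem 1). The models being compared may have different architectures. The representative has the least depth and the fewest scalar-valued heads in its class. Each of its attention patterns occurs in every equivalent model.

**Deterministic canonicalization.** For the same class with rational weights, we compute the representative in time polynomial in the description length, including the depth (Theorem 2). This decides equivalence on all sequence lengths at once.

**Equivalence testing with feed-forward layers.** We give a randomized polynomial-time identity test for circuits with arbitrarily nested exponentials, provided that all their arguments vanish at a common point (Theorem 3). It decides whether two bias-free smooth Transformers with rational weights agree on all inputs of length at most $N$, in time polynomial in $N$ and their size (Theorem 4). Masks, rotary encodings and SwiGLU are allowed. LayerNorm, RMSNorm and ReLU are not. Schanuel's conjecture removes the vanishing condition and admits biases.

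**Table 1.** Results on functional equivalence.

| Model | Depth | Weights | Result | Reference |
|---|---|---|---|---|
| Multi-head attention | 1 | all | canonical form, extraction | [12,24] |
| Attention without softmax | any | generic | symmetries | [10] |
| Unmasked single-head attention | any | generic | identifiability | [13] |
| Unmasked multi-head attention | any | all | canonical form, in deterministic polynomial time for rational weights | This work |
| Smooth Transformer (Def. 7), length $\le N$ | any | rational, bias-free | randomized test, polynomial in size and $N$ | This work |

We give no new query attack and report no experiments.

## 2 Preliminaries

### 2.1 Basic Definitions

**Definition 1 (Input sequence).** An input is a sequence $X=(x_1,\dots,x_N)$ of vectors in $\mathbb R^d$, with $N\ge1$. We write $x^a$ for coordinate $a$ of $x$.

**Definition 2 (Deep attention model).** A model $\theta$ with $H$ heads computes features $\phi_0,\dots,\phi_{d+H}$ at each position $i$. First, $\phi_0(i)=1$ and $\phi_a(i)=x_i^a$ for $1\le a\le d$. Head $h$ has a matrix $W_h$ and a vector $v_h$. With $\Phi_i=(\phi_0(i),\dots,\phi_{d+h-1}(i))$, it computes

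$$\phi_{d+h}(i)=\frac{\sum_{j=1}^N \exp(\Phi_i^\top W_h\Phi_j)\,v_h^\top\Phi_j}{\sum_{j=1}^N\exp(\Phi_i^\top W_h\Phi_j)}.$$

The output $f_\theta(X)$ is a fixed linear image of the features at position $N$. The first $d+1$ features have layer $0$. The layer of a head is one more than the largest layer it reads with a nonzero coefficient, or $1$ if it reads nothing. The *depth* is the largest layer.

As in [24], each head is scalar-valued. A head with $r$-dimensional values counts as $r$ heads with a common score matrix. In an unmasked attention-only Transformer, every hidden coordinate is an affine combination of input coordinates and earlier head outputs. Such a Transformer, with or without biases and skip connections, therefore converts to Definition 2 in polynomial time.

**Definition 3 (Functional equivalence).** We write $f_\theta\equiv f_{\theta'}$ if the outputs agree on every input sequence of every length.

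### 2.2 Goals and Assumptions

We want a complete invariant of functional equivalence and an efficient way to compute it.

- **Full-domain inputs.** Tokens range over $\mathbb R^d$. Models being compared share their input and output dimensions.
- **Exact functions.** A model denotes a real function, without rounding.
- **Bit complexity.** Algorithms receive rational weights in binary and run on an ordinary Turing machine.
- **No genericity.** Weights may vanish, coincide or cancel in any way.

## 3 From One-Layer Identifiability to Barriers in Depth

### 3.1 The One-Layer Case

The proof in [24] repeats a token $s$ times. The response is rational in $s$, and its poles separate the canonical heads. In a deep model the later scores also depend on $s$, so the response is no longer rational in general.

### 3.2 Barrier I: Depth Creates New Identities

Suppose a head's scores do not depend on the querying position. Its output is then the same at all positions. Later heads pass this output through unchanged when it is used as a value, and ignore it when it is used as a key. It can still influence them as a query. A canonical form must account for all three effects.

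Other identities hold only on short inputs. Take $d=1$, and let $A_r$ be the attention matrix for the scores $r\,x_ix_j$. A model of depth $2n$ computes the last entry of

$$\sum_{\sigma\in\mathfrak S_{2n}}\operatorname{sgn}(\sigma)\,A_{\sigma(1)}\cdots A_{\sigma(2n)}X. \tag{1}$$

By the Amitsur–Levitzki theorem [1], this alternating sum vanishes for matrices of order at most $n$. Corollary 1 below shows that the model is nonzero. Three tokens suffice to identify one layer [12], but no fixed length suffices for all deep models.

### 3.3 Barrier II: Numerical Evaluation Does Not Decide Equivalence

Repeated squaring computes $(\tanh(x)/2)^{2^L}$ with $L$ products. This function is nonzero, is bounded everywhere by $2^{-2^L}$, and vanishes to order $2^L$ at the origin. Neither polynomially many binary places nor Taylor coefficients of polynomial order distinguish it from zero.

For ReLU networks the problem is coNP-hard. Given a CNF formula, represent its literals by $\pm x^a$ and form $\max(0,\min_C\max_{\ell\in C}\ell)$, where $C$ ranges over the clauses. This bias-free ReLU network is nonzero exactly when the formula is satisfiable. An efficient test must therefore use something specific to the exponential.

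## 4 Canonical Representatives via Frozen Attention

### 4.1 Canonical Target

**Theorem 1 (Canonical identifiability at every depth).** Every deep attention model $\theta$ of Definition 2, with arbitrary real weights, has a representative $\widetilde\theta$ in the same class such that:

1. $f_{\widetilde\theta}\equiv f_\theta$.
2. $f_\theta\equiv f_{\theta'}$ if and only if $\widetilde\theta=\widetilde{\theta'}$.
3. No equivalent model has fewer heads or smaller depth than $\widetilde\theta$.
4. For each head of $\widetilde\theta$, every equivalent model has a head with the same attention weights on every input.

**Theorem 2 (Canonicalization).** If $\theta$ has rational weights, then so does $\widetilde\theta$, and it is computable in deterministic polynomial time. Hence functional equivalence of deep attention models with rational weights is in P.

### 4.2 Proof Overview

We expand a model into paths, each a product of attention matrices applied to an input coordinate. Such expansions appear in Elhage et al. [7]. The main step is to prove that distinct paths are algebraically independent.

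Duplicate tokens let us attach arbitrary weights to tokens. Adding tokens of very small weight makes the relevant rows of the matrix products linearly independent. A theorem of Ax then lets us freeze the attention matrices and vary the values freely. Once independence is known, the representative follows by linear algebra.

### 4.3 Paths and Duplicate-Token Contexts

We first define paths as formal symbols.

**Definition 4 (Paths and scores).** Let $\Pi_0=\{1,x^1,\dots,x^d\}$. The path $1$ is *global*, and the others are *local*. Given $\Pi_t$, let $\mathcal F_t$ be the real vector space with basis $\Pi_t$. Write $\mathcal F_t=\mathcal G_t\oplus\mathcal L_t$ for the spans of the global and local paths.

A *score* is an element $S\in\mathcal F_t\otimes\mathcal L_t$. Its first factor is the query and its second is the key. It is global if it lies in $\mathcal G_t\otimes\mathcal L_t$, and local otherwise.

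The set $\Pi_{t+1}$ consists of $\Pi_0$ and a symbol $S\pi$ for every such score $S$ and every local $\pi\in\Pi_t$. The path $S\pi$ is global exactly when $S$ is.

These sets increase with $t$. Let $\mathcal F=\mathcal G\oplus\mathcal L$ be the union of the spaces, and write $F=F^{\rm glob}+F^{\rm loc}$ for the corresponding decomposition. For fixed $S$, extend $\pi\mapsto S\pi$ linearly to $\mathcal L$. There is no linearity in $S$. By construction,

$$\mathcal F=\mathcal F_0\oplus\bigoplus_S S\mathcal L. \tag{2}$$

Define $\partial_SF\in\mathcal L$ so that $S(\partial_SF)$ is the $S$-component of $F$.

**Definition 5 (Evaluation in a context).** A *context* $\mu$ is a finite list of tokens $z_j\in\mathbb R^d$ with weights $w_j\ge0$, not all zero. At a point $x$, the paths in $\Pi_0$ have their obvious values. Recursively, for $S=\sum_\pi q_\pi\otimes\pi$, put

$$S(x,y)=\sum_\pi q_\pi(x)\pi(y),\qquad Z_S(x)=\sum_jw_je^{S(x,z_j)},$$

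$$(S\pi)(x)=\frac1{Z_S(x)}\sum_jw_je^{S(x,z_j)}\pi(z_j),$$

and extend linearly. We write $F(x;\mu)$ when the context needs to be shown.

Several facts follow by induction. Values are continuous in all arguments and analytic when the weights are positive. Global paths do not depend on $x$. Scaling all weights, merging equal tokens, or adding tokens of weight zero changes no value.

Let $\mu_X$ be the context that gives weight one to each token of $X$.

**Lemma 1 (Path expansion).** Each feature $\phi_k$ of layer $t$ has an expansion $F_k\in\mathcal F_t$ with $\phi_k(i)=F_k(x_i;\mu_X)$.

*Proof.* Start with the paths in $\Pi_0$. For head $h$, define

$$u_h=\sum_a(v_h)_aF_a,\qquad S_h=\sum_{a,b}(W_h)_{ab}\,F_a\otimes F_b^{\rm loc},\qquad F_{d+h}=u_h^{\rm glob}+S_hu_h^{\rm loc}. \tag{3}$$

The omitted global keys add the same number to all scores in a row, which does not change softmax. The global part of the value passes through because attention weights sum to one. □

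Each output coordinate thus has an expansion in $\mathcal F$.

**Lemma 2 (Duplicate tokens realize contexts).** If $F(x_N;\mu_X)=0$ for every sequence $X$, then $F(x;\mu)=0$ for all $x$ and $\mu$.

*Proof.* Take $\lfloor sw_j\rfloor$ copies of each $z_j$, followed by one copy of $x$. Merge the copies, divide the weights by $s$, and let $s\to\infty$. □

### 4.4 Freezing the Exponentials

We use the following case of [2, Theorem 3].

**Ax's theorem.** Let $y_1,\dots,y_n$ be real-analytic functions on a connected open set, linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ over $\mathbb R$ is at least $n$ plus the generic rank of the Jacobian of $(y_1,\dots,y_n)$.

Part (a) of the next lemma is a form of Risch's structure theorem [18]. We include its derivation.

**Lemma 3 (Freezing).** Let $f_1,\dots,f_k$ be analytic on a nonempty connected open set $U\subseteq\mathbb R^\ell$ with coordinates $\xi$. Suppose each $f_j$ lies in the field $\mathbb R(\xi,e^{f_1},\dots,e^{f_k})$.

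(a) If $g_1,\dots,g_s$ are integer combinations of the $f_j$ with pairwise nonconstant differences, then $e^{g_1},\dots,e^{g_s}$ are linearly independent over $\mathbb R(\xi)$.

(b) If a real polynomial $P$ satisfies $P(\xi,e^{f(\xi)})=0$ on $U$, then $P(\xi',e^{f(\xi)})=0$ for all $\xi\in U$ and all $\xi'\in\mathbb R^\ell$.

*Proof.* Modulo constants, the $f_j$ generate a finitely generated torsion-free abelian group. Choose integer combinations $h_1,\dots,h_r$ whose classes form a basis. Each $e^{f_j}$ is a constant times a Laurent monomial in the $e^{h_i}$. Hence every $h_i$ lies in $\mathbb R(\xi,e^h)$.

Choose nonzero reals $\lambda_i$ so that $h_1,\dots,h_r,\lambda_1\xi_1,\dots,\lambda_\ell\xi_\ell$ are linearly independent over $\mathbb Q$ modulo constants. Each successive choice excludes only countably many values. These $r+\ell$ functions have Jacobian rank $\ell$.

By Ax's theorem, the field generated by the $\xi_i$, the $e^{h_i}$ and the $e^{\lambda_i\xi_i}$ has transcendence degree at least $r+2\ell$. Its $r+2\ell$ generators are therefore algebraically independent. The $e^{g_i}$ are nonzero constant multiples of distinct Laurent monomials in $e^h$, which proves (a).

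For (b), write $P(\xi,E)=\sum_mP_m(\xi)E^m$. Group the vectors $m$ by the class of $m\cdot f$ modulo constants. Within a class, write $m\cdot f=g+c_m$. By (a), the polynomial $\sum_me^{c_m}P_m$, summed over that class, is zero. The class contributes $e^{g(\xi)}\sum_me^{c_m}P_m(\xi')=0$ to $P(\xi',e^{f(\xi)})$. □

### 4.5 Independence of Paths

A *configuration* consists of a context $\mu$ and test points $p_1,\dots,p_m\in\mathbb R^d$.

**Proposition 1 (Paths are independent).** For every $m\ge1$, no nonzero real polynomial in the quantities

$$\pi(p_i;\mu)\quad(\pi\text{ local},\ 1\le i\le m),\qquad \pi(p_1;\mu)\quad(\pi\ne1\text{ global})$$

vanishes on all configurations.

*Proof.* We prove the statement for paths in $\Pi_t$ by induction on $t$, simultaneously for all $m$. For $t=0$ the quantities are the coordinates of the test points.

Assume the statement for $t$. Let $P$ be a polynomial in the quantities for $\Pi_{t+1}$ that vanishes on all configurations. Each path in $P$ has the form $S_1\cdots S_kx^a$, where $0\le k\le t+1$, the scores lie in $\mathcal F_t\otimes\mathcal L_t$, and $S_2,\dots,S_k$ are local. Let $\Gamma$ be the finite set of these scores.

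*Step 1: separating the scores.* Consider configurations with $n$ context tokens. A *source* is a pair $(S,u)$ with $S\in\Gamma$. If $S$ is local, $u$ is any of the symbols $p_1,\dots,p_m,z_1,\dots,z_n$. If $S$ is global, $u=p_1$. Call a configuration *separated* if the functions $y\mapsto S(u,y)$ for distinct sources have nonconstant differences.

We claim that, for all $n$ at least some $n_0$, separated configurations are dense among those with positive weights. Take distinct sources $(S,u)$ and $(S',u')$, with $S=\sum q_\pi\otimes\pi$ and $S'=\sum q'_\pi\otimes\pi$. Their difference is nonconstant whenever

$$D=\sum_\pi\big(q_\pi(u)-q'_\pi(u')\big)\big(\pi(y)-\pi(y')\big)$$

is nonzero for some $y,y'$.

For the moment regard $u,u',y,y'$ as test points. If $u$ and $u'$ are the same symbol, then $S\ne S'$, so some $q_\pi\ne q'_\pi$. Otherwise at least one score, say $S$, is local. Then some $q_\pi(u)$ involves a local path at $u$, which does not occur in $q'_\pi(u')$. In both cases $D$ is a nonzero polynomial in the quantities for $\Pi_t$.

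By induction, $D\ne0$ for some test points and some context with $n'$ tokens. This witness depends only on $S$, $S'$ and whether $u=u'$, so $n'$ is bounded independently of $n$.

For $n\ge n'+2$, reproduce the witness using $n'$ context positions other than $u,u'$, and give all remaining positions weight zero. With $y,y'$ fixed, continuity shows that $D$ is also nonzero somewhere among configurations with positive weights. It is analytic on that connected set, so it is nonzero on a dense open subset. Intersecting over all pairs of sources proves the claim.

*Step 2: independent attention rows.* An *index* of length $k\ge1$ is a tuple $\rho=(i;S_1,\dots,S_k)$, where $(S_1,p_i)$ is a source and $S_2,\dots,S_k\in\Gamma$ are local. Write $\rho S$ for the index obtained by appending a local score $S$. Define functions $g_\rho$ and rows $r_\rho\in\mathbb R^n$ by

$$g_{(i;S)}(y)=\frac{e^{S(p_i,y)}}{Z_S(p_i)},\qquad r_\rho(j)=w_jg_\rho(z_j),\qquad g_{\rho S}(y)=\sum_{j=1}^n r_\rho(j)\frac{e^{S(z_j,y)}}{Z_S(z_j)}. \tag{4}$$

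Thus $r_\rho$ is the attention row of $S_1$ at $p_i$, multiplied by the attention matrices of $S_2,\dots,S_k$. In particular,

$$(S_1\cdots S_kx^a)(p_i)=\sum_jr_\rho(j)\,z_j^a. \tag{5}$$

We claim that for every $k$ there is a configuration, with positive weights and $n\ge n_0$, in which the rows with indices of length at most $k$ are linearly independent. For $k=0$ there is nothing to prove.

Take such a configuration for $k$. Independence is an open condition, so by Step 1 we may assume it is separated. Hold it fixed and regard $y$ as the variable.

Apply Lemma 3 to the functions $S(u,y)$ for all sources, together with the functions $T(y,z_j)$ for all scores $T$ occurring recursively inside $\Gamma$. Each of these functions is a linear combination of path values at $y$. Each such value is a constant, a coordinate of $y$, or a rational function of the $e^{T(y,z_j)}$. The hypothesis of the lemma therefore holds. By separation, the functions $e^{S(u,y)}$, one per source, are linearly independent.

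Suppose $\sum c_\rho g_\rho=0$, summed over indices of length at most $k+1$. Comparing coefficients of these exponentials in (4) gives

$$c_{(i;S)}=0,\qquad \sum_\rho c_{\rho S}\,r_\rho=0\quad\text{for each local }S\in\Gamma.$$

The rows in the last sum are independent, so all coefficients vanish. Hence the functions $g_\rho$ are independent, and there are points $y_1,y_2,\dots$ for which the square matrix $(g_\rho(y_s))_{\rho,s}$ is invertible.

Append these points to the context, each with weight $\varepsilon$. Restrict the new rows to the appended positions and divide by $\varepsilon$. By (4) and continuity, the resulting matrix tends to $(g_\rho(y_s))$ as $\varepsilon\to0$. It is invertible for small $\varepsilon>0$, which proves the claim for $k+1$.

*Step 3: varying the values.* Take a configuration from Step 2 with $k=t+1$, and let $n$ be its number of context tokens. Use the variables $\xi=(p,z,w)$ with $w>0$. As exponents take all $T(u,z_j)$, where $T$ lies in $\Gamma$ or occurs recursively inside it, and $u$ is a test point or context token. Definition 5 shows that Lemma 3 applies.

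Substitute (5) into $P$ and clear the positive denominators $Z_T(u)$. The rows and the denominators are rational expressions in $w$ and the exponentials alone. By Lemma 3(b), the identity remains true when we keep $w$ and the exponentials fixed and replace the explicit occurrences of $p,z$ by arbitrary $p',z'$.

At the chosen configuration, $P$ therefore vanishes on all tuples

$$\Big(\big({p'_i}^{a}\big)_{i,a},\ \big(\textstyle\sum_jr_\rho(j)\,{z'_j}^{a}\big)_{\rho,a}\Big).$$

The rows are independent, so these tuples fill the whole coordinate space. Hence $P=0$. □

**Corollary 1.** Two deep attention models are functionally equivalent if and only if their output expansions are equal in $\mathcal F$.

*Proof.* Equal expansions give equal functions by Lemma 1. For the converse, apply Lemma 2 to their difference, and then Proposition 1 with $m=1$. □

### 4.6 From Paths to Parameters

An expansion may contain exponentially many paths. We now describe it by a small model.

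For a family $V=(V_S)_S$ of subspaces of $\mathcal L$, let

$$R(V)=\mathcal F_0\oplus\bigoplus_SSV_S.$$

Each summand $SV_S$ is entirely local or entirely global. Thus $R(V)$ contains the local and global parts of its elements.

**Definition 6 (Closed family).** Given output expansions, a family $V$ is *closed* if:

- $R(V)$ contains the outputs and every $V_S$;
- $S\in R(V)\otimes R(V)$ whenever $V_S\ne0$.

The map $V\mapsto R(V)$ preserves intersections by (2). A tensor lies in $R\otimes R$ exactly when its row and column spaces lie in $R$. Intersections of closed families are therefore closed, so there is a least closed family $V^*$.

A model $\theta$ gives the family

$$V_S^\theta=\operatorname{span}\{u_h^{\rm loc}:S_h=S\}.$$

Induction using (3) puts every $F_k$ in $R(V^\theta)$, and it follows that $V^\theta$ is closed. If $\theta$ has $H$ heads and depth $L$, then

$$V_S^*\subseteq V_S^\theta,\qquad \sum_S\dim V_S^*\le H,\qquad R(V^*)\subseteq\mathcal F_L. \tag{6}$$

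**Construction of $\widetilde\theta$.** Put $R=R(V^*)$ and $R_t=R\cap\mathcal F_t$. Since $\mathcal F_t$ is spanned by paths, for $t\ge1$ we have

$$R_t=\mathcal F_0\oplus\bigoplus_{S\in R_{t-1}\otimes R_{t-1}}S\,(V_S^*\cap R_{t-1}). \tag{7}$$

We build an ordered basis of $R$, starting with $1,x^1,\dots,x^d$. Suppose the basis of $R_{t-1}$ is fixed. For each score in (7), take the reduced echelon basis of $V_S^*\cap R_{t-1}$ in these coordinates. Here the pivot of a vector is its *last* nonzero coordinate. That coordinate equals one, and the other basis vectors vanish there.

With this convention, the echelon bases for a fixed $S$ are nested as $t$ grows. Append all elements $Su$, with $u$ in one of these bases, that have not yet been listed. Order them lexicographically by the coordinates of $(S,u)$. By (7), this gives a basis of $R_t$.

Each appended element becomes a head whose matrix and value vector are the coordinates of $S$ and $u$. The readout consists of the coordinates of the outputs. This defines $\widetilde\theta$.

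*Proof of Theorem 1.* Each $u$ is local and each $S$ has local keys. By induction, (3) assigns the new head exactly the expansion $Su$. So $\widetilde\theta$ has the same output expansions as $\theta$, which proves (1).

The construction depends only on those expansions. Corollary 1 and (1) give (2).

The representative has $\sum_S\dim V_S^*$ heads, and a head appended at step $t$ has layer at most $t$. By Corollary 1, (6) holds for every equivalent model, which proves (3). Finally, $V_S^*\ne0$ forces every equivalent model to have a head with score $S$, which proves (4). □

**Algorithm 1** Canonicalize$(\theta)$

1. *Merge.* Start a working basis with $1,x^1,\dots,x^d$. Process the heads in order, computing (3) in this basis.
   - If $u_h^{\rm loc}$ is a combination of retained values with the same score $S_h$, express $S_hu_h^{\rm loc}$ by that combination.
   - Otherwise retain the head and append $S_hu_h^{\rm loc}$, marked with the type of $S_h$.
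2. *Delete.* Set $V=0$ and put the outputs on a list. For each $F$ on the list and each retained score $S$, test whether $\partial_SF\in V_S$. If not, add $\partial_SF$ to $V_S$ and to the list. When $V_S$ first becomes nonzero, also put the rows and columns of $S$ on the list.
3. *Order.* Carry out the construction of $\widetilde\theta$ using $V$.

The merging stage follows the basis propagation used for weighted automata [19] and noncommutative branching programs [16].

*Proof of Theorem 2.* By (2), the working elements are linearly independent in $\mathcal F$. There are at most $1+d+H$ of them, and each is local or global. Coordinate computations therefore decide types, equality of scores and linear dependence correctly.

In Stage 2, every addition is required in any closed family, and the final family is closed. Hence $V=V^*$. By (6), there are at most $H$ additions.

It remains to bound bit lengths. Let $D$ be a common denominator of the weights. In (3), a score only labels paths, and its entries never multiply path coefficients. By induction, the path coefficients of $D^hF_{d+h}$ and $D^hu_h$ are integers whose bit length grows by a fixed polynomial amount per head. Coordinates in the working basis solve a nonsingular square system of at most $1+d+H$ equations with such coefficients. Cramer's rule bounds their bit length polynomially. Score coordinates are quadratic expressions in them and also have polynomial length.

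In the working basis, each $\partial_S$ is a matrix whose columns are retained values or zero. Every vector in Stage 2 comes from an output, row or column by applying at most $H$ of these matrices. It too has polynomial bit length.

For Stage 3, we claim that each canonical coordinate on $R$ is the coefficient of a single path. This holds for the coordinates of $1,x^1,\dots,x^d$. Suppose the pivot coordinate of $u$ is the coefficient of $\pi$. By the reduced echelon property, the $Su$-coordinate of $F\in R$ is the coefficient of $\pi$ in $\partial_SF$. This is the coefficient of $S\pi$ in $F$, as claimed.

The canonical basis is thus dual to a set of path coefficients. It is obtained from the Stage 2 basis of $R$ by inverting one matrix with entries of polynomial length. So each step of Stage 3 is Gaussian elimination on data of uniformly polynomial size. □

### 4.7 Discussion

**One layer.** For a bias-free layer with scalar output, each nonzero $V_S^*$ is spanned by the sum of the values with score $S$. We recover the representative of [12,24], with the scale of each value moved into the readout.

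**Function-preserving disguises.** No rewriting within Definition 2 that preserves the function can change $\widetilde\theta$, even if it adds heads or layers. Algorithm 1 is therefore a perfect indistinguishability obfuscator, in the sense of [3], for this class with rational weights.

## 5 Equivalence Testing with Feed-Forward Layers

Feed-forward layers create identities that involve several units, such as

$$\tanh(a+b)\,(1+\tanh a\tanh b)=\tanh a+\tanh b.$$

They can also imitate attention, since softmax on two tokens is a sigmoid. We therefore test the whole computation as one circuit.

### 5.1 Model and Goal

**Definition 7 (Smooth Transformer).** A smooth Transformer with window $N$ is a network built from these operations:

- linear maps and sums of features, with coefficients that may depend on position;
- multi-head softmax attention with bilinear scores and a fixed mask that leaves each row nonempty;
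- the coordinatewise operations $ug$, $u\sigma(g)$ and $\tanh g$, where $\sigma(g)=1/(1+e^{-g})$.

All coefficients are rational. A model *with biases* may also add rational constants.

This includes causal masks, SiLU, SwiGLU, rotary encodings given by rational tables, and the tanh form of GELU with rational constants.

**Definition 8 (Exponential circuit).** An exponential circuit is a straight-line program with inputs $\xi$, the constant $1$, and gates $+,-,\times,\div,\exp$. Its size $s$ counts all nodes.

Schanuel's conjecture, in the real case, asserts that $\mathbb Q(h_1,\dots,h_r,e^{h_1},\dots,e^{h_r})$ has transcendence degree at least $r$ whenever the reals $h_i$ are linearly independent over $\mathbb Q$.

**Theorem 3 (Identity testing with nested exponentials).** There is a randomized algorithm, running in time $\operatorname{poly}(s,\lambda)$, with the following property. Let an exponential circuit of size $s$ have no vanishing divisor on a nonempty connected open set $U$. Assume either that

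(a) all arguments of exponential gates vanish at a common point of $U$, or that

(b) Schanuel's conjecture holds.

Then the algorithm decides whether the output is identically zero on $U$, with error probability at most $2^{-\lambda}$.

**Theorem 4 (Transformer equivalence).** Given two bias-free smooth Transformers with window $N$, one can decide whether they agree on all real inputs of length at most $N$, with error probability at most $2^{-\lambda}$. The time is polynomial in $N$, $\lambda$ and their description lengths. Under Schanuel's conjecture, the same holds with biases.

*Proof, given Theorem 3.* For each length and output coordinate, write the difference of the models as an exponential circuit of polynomial size. All divisors can be taken positive everywhere. Without biases, every feature vanishes at $X=0$, and hence so does every score and activation argument. Apply Theorem 3, increasing $\lambda$ to allow a union bound. □

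The test combines modular evaluation [11,20] with lattice reduction [14]. Richardson [17] earlier combined integer-relation finding with Schanuel's conjecture to recognize zero among elementary constants. Our running-time bound comes from the fact that only relations with polynomially many bits can affect a circuit.

### 5.2 Replacing Exponentials by Monomials

List the arguments of the exponential gates in topological order as $f_1,\dots,f_k$, and let $f_{k+1}$ be the output. Then $k+1\le s$.

**Lemma 4.** Under either assumption of Theorem 3, if $g_1,\dots,g_n$ are distinct functions in the integer span of $f_1,\dots,f_k$, then the $e^{g_i}$ are linearly independent over $\mathbb Q[\xi]$.

*Proof.* Under (a), a constant difference must be zero, so Lemma 3(a) applies.

Under (b), suppose $\sum P_ie^{g_i}=0$, and discard terms with $P_i=0$. If any remain, choose a rational point of $U$ where all remaining $P_i$ are nonzero and the $g_i$ take distinct values. Let $h_1,\dots,h_r$ be a basis of the additive group generated by the values of $f_1,\dots,f_k$ there. All gate values lie in $\mathbb Q(e^{h_1},\dots,e^{h_r})$, and hence so do the $h_i$. Schanuel's conjecture makes the $e^{h_i}$ algebraically independent. The values $e^{g_i}$ are distinct Laurent monomials in them, a contradiction. □

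Replace the output of exponential gate $i$ by a variable $E_i$. Represent each gate by a numerator and denominator in $\mathbb Z[\xi,E]$, using the usual rules for fractions without cancellation. After substituting $E=e^f$, no denominator vanishes on $U$.

A gate at most doubles the largest degree, and increases the largest coefficient $\ell_1$-norm from $M$ to at most $2M^2$. All degrees are therefore at most $2^s$, and all norms at most $2^{2^s}$.

Let $(A_i,D_i)$ be the pair for $f_i$. For $1\le i\le j\le k+1$, define

$$Q_{j,i}=A_i\prod_{l\le j,\ l\ne i}D_l\ \in\ \mathbb Z[\xi,E_1,\dots,E_{j-1}].$$

These polynomials have degree at most $\Delta:=s2^s$ and norm at most $2^\Delta$. For $m\in\mathbb Z^j$, write $m\cdot f=\sum_{i\le j}m_if_i$. Then

$$m\cdot f\equiv0\iff\sum_im_iQ_{j,i}(\xi,e^f)\equiv0. \tag{8}$$

**Definition 9 (Exponent table).** A table of order $j$ is an integer matrix $B$, with rows $b_1,\dots,b_j$, such that

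$$m\cdot f\equiv0\iff m^\top B=0\qquad\text{for all }m\in\mathbb Z^j\text{ with }\|m\|_\infty\le\Delta.$$

Introduce one variable in $y$ for each column. We write $y^B$ for the substitution $E_i=y^{b_i}$.

**Lemma 5.** Let $B$ be a table of order $j\le k$, and let $P\in\mathbb Z[\xi,E_1,\dots,E_j]$ have degree at most $\Delta$. Then $P(\xi,e^f)\equiv0$ if and only if the Laurent polynomial $P(\xi,y^B)$ is zero.

*Proof.* Write $P=\sum P_m(\xi)E^m$. Two exponent vectors $m,m'$ in this sum differ by at most $\Delta$ in each coordinate. So $m\cdot f\equiv m'\cdot f$ exactly when $m^\top B={m'}^\top B$. Both substitutions thus group the terms into the same classes. Each result vanishes exactly when the $P_m$ in every class sum to zero. For the exponential substitution, this is Lemma 4. □

### 5.3 Stage I: Fingerprinting the Arguments

Put $\Delta'=2^s\Delta$ and $K=s!\,(\Delta')^s=2^{O(s^2)}$. Suppose we have a table $B$ of order $j-1$ with entries of absolute value at most $K$.

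Choose a random $b$-bit prime $p$, and choose all coordinates of $\xi,y$ uniformly in $\mathbb F_p^\times$. Compute the *fingerprints*

$$a_i=Q_{j,i}(\xi,y^B)\bmod p,\qquad 1\le i\le j.$$

This takes polynomial time: compute the monomials by repeated squaring, and then evaluate numerators and denominators gate by gate.

**Lemma 6.** Except with probability $b\,2^{O(s^2)-b}$, every $m\in\mathbb Z^j$ with $\|m\|_\infty\le\Delta'$ satisfies

$$m\cdot f\equiv0\iff m\cdot a\equiv0\pmod p. \tag{9}$$

*Proof.* By (8) and Lemma 5, $m\cdot f\equiv0$ exactly when $\sum m_iQ_{j,i}(\xi,y^B)$ is the zero Laurent polynomial. In that case $m\cdot a\equiv0\pmod p$ always holds.

Otherwise fix a nonzero coefficient. Its absolute value is at most $s\Delta'2^\Delta$, so it has $2^{O(s)}$ prime divisors. There are $\Omega(2^b/b)$ primes with $b$ bits. Hence $p$ divides it with probability at most $b\,2^{O(s)-b}$.

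After multiplication by a monomial, the Laurent polynomial becomes a polynomial of degree $2^{O(s^2)}$. If it is nonzero modulo $p$, the Schwartz–Zippel bound [20] shows that it vanishes at our point with probability at most $2^{O(s^2)}/(p-1)$. Take a union bound over the $(2\Delta'+1)^j=2^{O(s^2)}$ vectors $m$. □

### 5.4 Stage II: Recovering the Next Table

The LLL algorithm [14] computes, in polynomial time, a basis $\beta_1,\dots,\beta_j$ of a given full-rank lattice in $\mathbb Z^j$ whose Gram–Schmidt vectors satisfy

$$\|\beta_i\|\le2^{(l-1)/2}\|\beta_l^*\|\qquad(i\le l). \tag{10}$$

**Lemma 7.** From fingerprints satisfying (9), one can compute in polynomial time a table of order $j$ with entries of absolute value at most $K$.

*Proof.* Apply LLL to $\Lambda=\{m\in\mathbb Z^j:m\cdot a\equiv0\pmod p\}$. Let $l$ be the largest index with $\|\beta_l^*\|\le\sqrt j\,\Delta$, or zero if there is none. Let $T$ be the rational span of $\beta_1,\dots,\beta_l$.

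By (10), these $l$ vectors have norm at most $2^{j/2}\sqrt j\,\Delta\le\Delta'$. By (9), each is a true relation among the $f_i$. Thus $m\in T$ implies $m\cdot f\equiv0$.

Conversely, let $m\ne0$ be a true relation with $\|m\|_\infty\le\Delta$. By (9), $m\in\Lambda$. If $\beta_i$ is the last basis vector in its integer expansion, then

$$\|\beta_i^*\|\le\|m\|\le\sqrt j\,\Delta.$$

Hence $i\le l$ and $m\in T$.

Take as the columns of $B$ integer vectors that form a rational basis of $T^\perp$. Cramer's rule supplies such vectors whose entries are zero or, up to sign, minors of $(\beta_1,\dots,\beta_l)$. They are bounded by $K$. If $l=0$, take the identity matrix. If $l=j$, the table has no columns and every $E_i$ is replaced by $1$. □

The bound $K$ depends on neither $p$ nor the previous table. This prevents the numbers from growing with the nesting depth.

### 5.5 The Full Test

**Algorithm 2** ExpIdentityTest

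1. Start with the empty table of order $0$.
2. For $j=1,\dots,k$, compute fresh fingerprints of $f_1,\dots,f_j$ by Stage I, and a table of order $j$ by Stage II.
3. Compute fresh fingerprints of $f_1,\dots,f_{k+1}$. Answer "zero" exactly when $a_{k+1}=0$.

*Proof of Theorem 3.* Take $b$ to be a sufficiently large multiple of $s^2+\lambda$. Primes can be drawn by rejection sampling in polynomial time, with total failure probability at most $2^{-\lambda-1}$.

As long as (9) holds in each round, Lemma 7 supplies a correct table for the next. By Lemma 6, the probability of a first failure in the at most $s$ rounds is at most $2^{-\lambda-1}$. If there is no failure, (9) for the last unit vector in the final round shows that the answer is correct. Every round takes time polynomial in $s$ and $b$. □

## 6 Conclusions

For unmasked attention-only models without positional encodings or normalization layers, every functional equivalence follows from linear algebra and three rules. Heads with equal scores merge, global keys can be dropped, and global values pass through attention. These rules give a minimal canonical representative, computable from rational weights in deterministic polynomial time.

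With masks and the smooth feed-forward operations of Definition 7, equivalence within a given window is decidable in randomized time polynomial in the model size and window length. This is unconditional for bias-free models and conditional on Schanuel's conjecture with biases.

**Future work.** LayerNorm and RMSNorm introduce nested square roots, which our test does not handle. We do not have a canonical representative for causal models. Our proof also gives no explicit bound on the sequence length needed to distinguish two deep attention models. By (1), any such bound must grow with the model.
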